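\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{Elementary Complexity Analysis of a Fully Adaptive Zeroth-Order
Method for Functions with Compressible Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the complexity bounds of Grapiglia
and McKenzie for their zeroth-order method {\tt ZORO-FA}. On a smooth function
of $n$ variables, this method reaches an $\epsilon$-approximate stationary
point within $\mathcal{O}(n^{2}\epsilon^{-2})$ function evaluations, and with
high probability within $\mathcal{O}(s\log(n)\epsilon^{-2})$ evaluations if the
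gradients are compressible with effective sparsity $s$. We observe that the
acceptance test of the method, with parameter $\theta$, tolerates a relative
gradient error of $\sqrt{\theta/2}$, and not only of $\theta$. As a result, the
sparse recovery theorem behind the original proof can be replaced by a crude
estimate that is proved in a few lines. The algorithm and the hypotheses are
unchanged, and the explicit bounds are at least as good as the original ones.

\medskip
\noindent\textbf{Keywords:} derivative-free optimization $\cdot$ zeroth-order
optimization $\cdot$ worst-case complexity $\cdot$ compressible gradients
\end{abstract}

\section{Introduction}

We are concerned with minimizing a smooth, possibly nonconvex function
$f:\R^{n}\to\R$ when only its values are available. A finite-difference
gradient costs about $n$ evaluations of $f$. If the gradient is nearly sparse,
compressed sensing provides a much cheaper substitute, and this is the basis of
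the method {\tt ZORO} \cite{cai}. Grapiglia and McKenzie \cite{GM} introduced a
variant, {\tt ZORO-FA}, which needs to know neither the sparsity level nor the
Lipschitz constant. Their main result is a high-probability bound of
$\mathcal{O}(s\log(n)\epsilon^{-2})$ evaluations for functions with
compressible gradients. It is complemented by a bound of
$\mathcal{O}(n^{2}\epsilon^{-2})$ evaluations for general smooth functions.

The analysis in \cite{GM}, which is the only one we know of, shows that the
gradient estimate has relative error at most $\theta$, a parameter of the
method. The estimate comes from $\lceil\log_{2}(4/\theta)\rceil$ iterations of
CoSaMP \cite{NT}, so each iteration is required to halve the error. This rate
is imported from a theorem of Foucart \cite{foucart}. The analysis also imports
two lemmas from \cite{NT} and the restricted isometry theorem of \cite{BDDW}.

Here we avoid these four results by asking less of the gradient estimate. If
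the decrease of $f$ is computed by completing a square, as in
\cite[Lemma~2]{page}, then the gradient error enters only quadratically, and a
relative error of $\sqrt{\theta/2}$ is enough to pass the acceptance test.
Hence it suffices that CoSaMP halves the \emph{squared} error. This follows
from a single estimate applied twice, together with the fact that thresholding
at most doubles the distance to a sparse vector. The usual comparison between
missed and wrongly selected indices is not needed. One counting lemma then
gives both complexity bounds, and it removes a logarithmic factor from the
explicit bound in the compressible case.

Our estimate for CoSaMP is weaker than the known ones
\cite{foucart,song}; the point is that it suffices. Its proof takes the
treatment of the least-squares step and the orthogonal splitting of the error
from \cite{foucart}, and it treats the selection step as one treats iterative
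hard thresholding \cite{BD}. We also use the decomposition of a vector into
sorted blocks, familiar from \cite{CRT}. For completeness we prove the
restricted isometry property too, by the standard covering argument
\cite{BDDW,vershynin} and a comparison with Gaussian moments as in
\cite{achlioptas}.

\medskip
\noindent\textbf{Contents.} Section~\ref{sec:aux} bounds the error of the
gradient estimate and shows that an error of this size is harmless.
Section~\ref{sec:method} recalls {\tt ZORO-FA} and derives its complexity
bounds.

\section{Auxiliary Results}\label{sec:aux}

Throughout, $n\geq 2$, and $\|\cdot\|$ is the Euclidean norm or the associated
operator norm. The assumptions on $f$ are those of \cite{GM}.
\begin{itemize}
\item[\textbf{A1}] The gradient of $f$ is Lipschitz continuous on $\R^n$ with
constant $L>0$.
\item[\textbf{A2}] For some $f_{\mathrm{low}}\in\R$, we have
$f\geq f_{\mathrm{low}}$ on $\R^{n}$.
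\item[\textbf{A3}] For some $p\in(0,1)$, every $x\in\R^{n}$ and every
$i\in\{1,\ldots,n\}$, the $i$-th largest modulus among the entries of
$\nabla f(x)$ is at most $i^{-1/p}\|\nabla f(x)\|$.
\end{itemize}
We use A1 only through Taylor's inequality
\begin{equation}\label{eq:taylor}
|f(x+d)-f(x)-\nabla f(x)^{T}d|\leq\frac{L}{2}\|d\|^{2}.
\end{equation}
We fix $\theta\in(0,1/2)$ and put
\[
\omega=\sqrt{\theta/2},\qquad\text{so that}\qquad\theta<\omega<\tfrac12 .
\]

A vector is \emph{$t$-sparse} if it has at most $t$ nonzero entries. For an
index set $U$, let $d_{U}$ be the vector $d$ with its entries outside $U$ set
to zero, and let $Z_{U}$ consist of the columns of a matrix $Z$ indexed by $U$.
We identify vectors supported in $U$ with elements of $\R^{U}$. Let $[d]_{(t)}$
be obtained from $d$ by keeping $t$ entries of largest modulus, with ties
broken arbitrarily. This is a nearest $t$-sparse vector to $d$, so the triangle
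inequality gives
\begin{equation}\label{eq:double}
\|[d]_{(t)}-a\|\leq 2\|d-a\|\qquad\text{for every $t$-sparse $a$.}
\end{equation}

A matrix $Z\in\R^{m\times n}$ has the \emph{$4s$-RIP} (restricted isometry
property) \emph{with constant $\delta$} if
$\bigl|\|Zv\|^{2}-\|v\|^{2}\bigr|\leq\delta\|v\|^{2}$ for all $4s$-sparse $v$.
Equivalently, $\|Z_{U}^{T}Z_{U}-I\|\leq\delta$ whenever $|U|\leq 4s$. In that
case $\|Z_{U}\|\leq\sqrt{1+\delta}$ for such $U$. The matrices of interest are
\begin{equation}\label{eq:Z}
Z=\frac{1}{\sqrt{m}}\,[z_{1}\ \cdots\ z_{m}]^{T},
\qquad z_{i}\in\{-1,1\}^{n}.
\end{equation}

\begin{lemma}\label{lem:rip}
Let $4s\leq n$, and let $z_{1},\ldots,z_{m}$ be independent and uniform on
$\{-1,1\}^{n}$. Then the matrix \eqref{eq:Z} has the $4s$-RIP with constant
$1/4$ with probability at least $1-2(21n)^{4s}e^{-m/200}$.
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and put $\xi=z_{1}^{T}v$, so that $\E\xi^{2}=1$. In the
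expansion of $\E\xi^{2k}$ only monomials with even exponents survive, and none
of them decreases when the signs are replaced by standard Gaussians. Hence
$\E\xi^{2k}\leq(2k-1)!!\leq\frac32\,2^{k-2}k!$ for $k\geq2$. For
$\lambda=\pm1/20$ it follows that
\[
\E e^{\lambda\xi^{2}}\leq 1+\lambda+\frac{3\lambda^{2}}{2(1-2|\lambda|)}
\leq e^{\lambda+2\lambda^{2}}.
\]
Since $m\|Zv\|^{2}$ is a sum of $m$ independent copies of $\xi^{2}$, Markov's
inequality gives
\begin{equation}\label{eq:conc}
\mathbb{P}\left(\bigl|\|Zv\|^{2}-1\bigr|>\tfrac15\right)
\leq 2e^{m(2\lambda^{2}-|\lambda|/5)}=2e^{-m/200}.
\end{equation}
For each $U$ with $|U|=4s$, choose a maximal $\frac1{10}$-separated subset
$N_{U}$ of the unit sphere of $\R^{U}$. Comparing volumes shows that
$|N_{U}|\leq21^{4s}$. Put $A=Z_{U}^{T}Z_{U}-I$. Every unit vector $d\in\R^{U}$
lies within $\frac1{10}$ of some $v\in N_{U}$, and then
$|d^{T}Ad-v^{T}Av|=|(d-v)^{T}A(d+v)|\leq\frac15\|A\|$. Therefore
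$\|A\|\leq\frac54\max_{v\in N_{U}}\bigl|\|Zv\|^{2}-1\bigr|$. It remains to sum
\eqref{eq:conc} over the at most $(21n)^{4s}$ points of all the sets $N_{U}$.
\end{proof}

\subsection{Gradient Approximation}

Given $Z$, a vector $y\in\R^{m}$ and a sparsity level $s$, write
$r(d)=Z^{T}(y-Zd)$. The algorithm CoSaMP \cite{NT} starts at $v^{0}=0$ and
generates $v^{1},v^{2},\ldots$ by repeating the update $v\mapsto v^{+}$, where
\begin{equation}\label{eq:cosamp}
S=\supp v\,\cup\,\supp\,[r(v)]_{(2s)},\qquad
w\in\operatorname*{arg\,min}_{\supp d\subseteq S}\|y-Zd\|,\qquad
v^{+}=[w]_{(s)}.
\end{equation}

\begin{lemma}\label{lem:cosamp}
Suppose that $Z$ has the $4s$-RIP with constant $1/4$, and that $y=Za+e$ with
$a$ being $s$-sparse. Then, for every $\ell\geq0$,
\[
\|v^{\ell}-a\|^{2}\leq 2^{-\ell}\|a\|^{2}+120\|e\|^{2}.
\]
\end{lemma}

\begin{proof}
Consider one update \eqref{eq:cosamp} from an $s$-sparse $v$. The set
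$U=S\cup\supp a$ has at most $4s$ elements. For any $d$ supported in $U$,
\[
r(d)_{U}-(a-d)=(Z_{U}^{T}Z_{U}-I)(a-d)+Z_{U}^{T}e .
\]
The RIP and the inequality
$(\alpha+\beta)^{2}\leq\frac43\alpha^{2}+4\beta^{2}$ thus give
\begin{equation}\label{eq:key}
4\|r(d)_{U}-(a-d)\|^{2}\leq\left(\tfrac12\|a-d\|+\sqrt5\,\|e\|\right)^{2}
\leq\tfrac13\|a-d\|^{2}+20\|e\|^{2}.
\end{equation}

First take $d=v$. The vector $\rho=[r(v)]_{(2s)}$ is supported in $U$, so it is
also a valid choice of $[r(v)_{U}]_{(2s)}$. Both $\rho$ and $v$ vanish outside
$S$, and $a-v$ is $2s$-sparse. By \eqref{eq:double} and \eqref{eq:key},
\begin{equation}\label{eq:out}
\|a_{S^{c}}\|^{2}\leq\|\rho-(a-v)\|^{2}
\leq\tfrac13\|a-v\|^{2}+20\|e\|^{2}.
\end{equation}
Next take $d=w$. The normal equations say that $r(w)_{S}=0$. Keeping only the
coordinates in $S$ on the left of \eqref{eq:key}, we get
\begin{equation}\label{eq:in}
4\|a_{S}-w\|^{2}\leq\tfrac13\|a-w\|^{2}+20\|e\|^{2}.
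\end{equation}

Let $Q=\|a_{S^{c}}\|^{2}+4\|a_{S}-w\|^{2}$. The vectors $w$ and $v^{+}$ are
supported in $S$, and $\|a_{S}-v^{+}\|\leq2\|a_{S}-w\|$ by \eqref{eq:double}.
Hence both $\|a-w\|^{2}$ and $\|a-v^{+}\|^{2}$ are at most $Q$. Adding
\eqref{eq:out} and \eqref{eq:in} gives
$Q\leq\frac13\|a-v\|^{2}+\frac13Q+40\|e\|^{2}$, and so
\[
\|a-v^{+}\|^{2}\leq Q\leq\tfrac12\|a-v\|^{2}+60\|e\|^{2}.
\]
The claim follows by induction on $\ell$.
\end{proof}

To estimate $\nabla f(x)$, one applies CoSaMP to the matrix \eqref{eq:Z} and
the measurements
\begin{equation}\label{eq:y}
y_{i}=\frac{f(x+hz_{i})-f(x)}{h\sqrt{m}},\qquad i=1,\ldots,m.
\end{equation}
The sparsity level that we need is
\begin{equation}\label{eq:sbar}
\bar{s}=\left[\frac{44}{\omega}\left(\frac{1}{\sqrt{2/p-1}}
+\frac{1}{1/p-1}\right)\right]^{\frac{2p}{2-p}}.
\end{equation}

\begin{lemma}\label{lem:grad}
Suppose that A1 and A3 hold, that $s\geq\bar{s}$, and that the matrix
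\eqref{eq:Z} has the $4s$-RIP with constant $1/4$. Let $y$ be given by
\eqref{eq:y}. If
\[
0<h\leq\frac{\omega\|\nabla f(x)\|}{22Ln}
\qquad\text{and}\qquad\ell\geq\log_{2}(4/\theta),
\]
then $\|v^{\ell}-\nabla f(x)\|\leq\omega\|\nabla f(x)\|$.
\end{lemma}

\begin{proof}
Write $u=\nabla f(x)$ as $a+u^{1}+u^{2}+\cdots$, where $a$ holds the $s$
entries of largest modulus, $u^{1}$ the next $s$, and so on. By A3,
$\|u^{1}\|^{2}\leq\|u\|^{2}\sum_{i>s}i^{-2/p}$, and
$\|u^{t}\|\leq\sqrt{s}\,(ts)^{-1/p}\|u\|$ for $t\geq2$. Bounding the sums over
$i$ and $t$ by integrals and using $s\geq\bar s$, we obtain
\begin{equation}\label{eq:tail}
\sum_{t\geq1}\|u^{t}\|
\leq\left(\frac{1}{\sqrt{2/p-1}}+\frac{1}{1/p-1}\right)
s^{\frac12-\frac1p}\|u\|\leq\frac{\omega}{44}\|u\|.
\end{equation}
By \eqref{eq:taylor}, each entry of $y-Zu$ has modulus at most
$Lnh/(2\sqrt{m})$. Thus $\|y-Zu\|\leq Lnh/2\leq\omega\|u\|/44$. Applying the
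RIP to each $u^{t}$, we see that $e=y-Za$ satisfies
\[
\|e\|\leq\|y-Zu\|+\sum_{t\geq1}\|Zu^{t}\|
\leq\Bigl(1+\frac{\sqrt5}{2}\Bigr)\frac{\omega}{44}\|u\|
\leq\frac{\omega}{20}\|u\|.
\]
Since $2^{-\ell}\leq\theta/4=\omega^{2}/2$, Lemma~\ref{lem:cosamp} gives
$\|v^{\ell}-a\|^{2}\leq(\frac12+\frac3{10})\omega^{2}\|u\|^{2}$. Together with
\eqref{eq:tail}, this yields
$\|v^{\ell}-u\|\leq(\frac9{10}+\frac1{44})\omega\|u\|\leq\omega\|u\|$.
\end{proof}

\subsection{Sufficient Decrease Condition}

The next lemma is the reason why a relative error of $\omega$ suffices.

\begin{lemma}[Descent Lemma]\label{lem:descent}
Suppose that A1 holds. If $\|g-\nabla f(x)\|\leq\omega\|\nabla f(x)\|$ and
$\sigma\geq L/(1-2\theta)$, then
\[
f(x)-f\Bigl(x-\frac{1}{\sigma}g\Bigr)\geq\frac{1}{2\sigma}\|\nabla f(x)\|^{2}.
\]
\end{lemma}

\begin{proof}
Put $u=\nabla f(x)$. By \eqref{eq:taylor},
\[
2\sigma\bigl(f(x)-f(x-g/\sigma)\bigr)\geq 2u^{T}g-(1-2\theta)\|g\|^{2}
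=\|u\|^{2}-\|g-u\|^{2}+2\theta\|g\|^{2}.
\]
As $\omega<1/2$, we have $\|g\|\geq\|u\|/2$. Hence
$2\theta\|g\|^{2}\geq\omega^{2}\|u\|^{2}\geq\|g-u\|^{2}$.
\end{proof}

\section{The Method and its Complexity}\label{sec:method}

We now recall the method of Grapiglia and McKenzie.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} {\tt ZORO-FA} \cite{GM}.

\smallskip
\noindent\textbf{Step 0.} The input consists of $x_{0}\in\R^{n}$,
$\epsilon\in(0,1)$, $\theta\in(0,1/2)$, $b\geq1$, $\sigma_{0}>0$ and a positive
integer $s_{0}$ with $\lceil bs_{0}\ln n\rceil\leq n/4$. Draw
$z_{1},\ldots,z_{n}$ independently and uniformly from $\{-1,1\}^{n}$. For each
\emph{level} $j\geq0$, write
\[
s_{j}=2^{j}s_{0},\qquad\sigma_{j}=2^{j}\sigma_{0},\qquad
m_{j}=\lceil bs_{j}\ln n\rceil .
\]
If $m_{j}<n$, let $Z^{(j)}$ be the matrix \eqref{eq:Z} with $m=m_{j}$. Start
with $k=0$.

\smallskip
\noindent\textbf{Step 1.} Reset the level to $j=0$.

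\smallskip
\noindent\textbf{Step 2.} If $m_{j}<n$, form \eqref{eq:y} with $x=x_{k}$,
$m=m_{j}$ and $h=\theta\epsilon/(11n\sigma_{j})$, and let $g$ be the result of
$\lceil\log_{2}(4/\theta)\rceil$ CoSaMP updates with matrix $Z^{(j)}$ and
sparsity $s_{j}$. If $m_{j}\geq n$, take
$h=2\theta\epsilon/(\sigma_{j}\sqrt{n})$ and, with $e_i$ the coordinate
vectors,
\[
g_{i}=\frac{f(x_{k}+he_{i})-f(x_{k})}{h},\qquad i=1,\ldots,n.
\]

\noindent\textbf{Step 3.} If
\begin{equation}\label{eq:test}
f(x_{k})-f\Bigl(x_{k}-\frac{1}{\sigma_{j}}g\Bigr)
\geq\frac{\epsilon^{2}}{2\sigma_{j}},
\end{equation}
accept $x_{k+1}=x_{k}-g/\sigma_{j}$, increase $k$ by one and return to Step~1.
If not, increase $j$ by one and return to Step~2.
\end{mdframed}

Let $T(\epsilon)=\inf\{k\geq0:\|\nabla f(x_{k})\|\leq\epsilon\}$, and let
$FE_{T(\epsilon)}$ count the evaluations of $f$ in iterations
$0,\ldots,T(\epsilon)-1$. We abbreviate
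\[
\Delta=f(x_{0})-f_{\mathrm{low}},\qquad
L_{\theta}=\frac{(1+\theta)^{2}}{1-2\theta}L .
\]
Step~0 requires $\lceil\ln n\rceil\leq n/4$, which fails for $2\leq n\leq7$.
Thus $\ln n>2$. All the complexity bounds are instances of the following lemma.

\begin{lemma}\label{lem:count}
Suppose that A1 and A2 hold. Let $j$ be a level with
$\sigma_{j}\geq L/(1-2\theta)$ such that either
\begin{itemize}
\item[(a)] $m_{j}\geq n$, or
\item[(b)] $m_{j}<n$, A3 holds, $s_{j}\geq\bar{s}$, and $Z^{(j)}$ has the
$4s_{j}$-RIP with constant $1/4$.
\end{itemize}
Then
\[
T(\epsilon)\leq2\sigma_{j}\Delta\epsilon^{-2}\qquad\text{and}\qquad
FE_{T(\epsilon)}\leq\min\{(j+2)(n+1),\ 4bs_{j}\ln n\}\,T(\epsilon).
\]
\end{lemma}

\begin{proof}
Suppose that an iteration with $\|\nabla f(x_{k})\|>\epsilon$ reaches level
$j$. Note that
\[
\frac{L\theta}{\sigma_{j}}\leq\theta(1-2\theta)
\leq\min\{\theta,\tfrac18\}\leq\sqrt{\theta/8}=\frac{\omega}{2}.
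\]
In case (a), \eqref{eq:taylor} gives
$\|g-\nabla f(x_{k})\|\leq L\sqrt{n}\,h/2=L\theta\epsilon/\sigma_{j}
\leq\omega\epsilon$. In case (b), we have $h\leq\omega\epsilon/(22Ln)$, so
Lemma~\ref{lem:grad} applies. In both cases
$\|g-\nabla f(x_{k})\|\leq\omega\|\nabla f(x_{k})\|$, and \eqref{eq:test} holds
by Lemma~\ref{lem:descent}. Thus every iteration $k<T(\epsilon)$ ends at level
$j$ or earlier, and lowers $f$ by at least $\epsilon^{2}/(2\sigma_{j})$. The
total decrease is at most $\Delta$, which proves the first bound.

Each of these iterations makes at most
$1+\sum_{i=0}^{j}(\min\{m_{i},n\}+1)$ evaluations. This number is at most
$(j+2)(n+1)$. Since $m_{i}+1\leq bs_{i}\ln n+2\leq2bs_{i}\ln n$, it is also at
most $1+2b(2s_{j}-s_{0})\ln n\leq4bs_{j}\ln n$.
\end{proof}

\subsection{Oracle Complexity Without Compressible Gradients}

\begin{theorem}\label{thm:general}
Suppose that A1 and A2 hold, and put
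$M_{1}=\max\{n/(bs_{0}\ln n),\,L_{\theta}/\sigma_{0}\}$. Then, for every
outcome of the draw in Step~0,
\[
T(\epsilon)\leq4M_{1}\sigma_{0}\Delta\epsilon^{-2},\qquad
FE_{T(\epsilon)}\leq
\min\{2(n+1)\log_{2}(2M_{1}),\ 8bM_{1}s_{0}\ln n\}\,T(\epsilon).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:count}(a) with $j=\lceil\log_{2}M_{1}\rceil$, for which
$M_{1}\leq2^{j}\leq2M_{1}$. Step~0 ensures that $M_{1}\geq4$, so
$j+2\leq2j\leq2\log_{2}(2M_{1})$.
\end{proof}

\begin{remark}
The bound on $T(\epsilon)$ is \cite[Theorem~1]{GM}, and the first term of the
minimum gives \cite[Corollary~2]{GM}. For fixed $L$, $\theta$, $\sigma_{0}$ and
$\Delta$, both $M_{1}$ and the second term are $\mathcal{O}(n)$. Hence
$FE_{T(\epsilon)}=\mathcal{O}(n^{2}\epsilon^{-2})$.
\end{remark}

\subsection{Oracle Complexity Assuming Compressible Gradients}

The effective sparsity level of \cite{GM} is
\[
s(\theta,p)=\left[\frac{4}{\theta}\left(\frac{13.2}{\sqrt{2/p-1}}
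+\frac{11}{1/p-1}\right)\right]^{\frac{2p}{2-p}}.
\]
Since $\theta<\omega$, comparison with \eqref{eq:sbar} shows that
$s(\theta,p)\geq\bar{s}$. Put
\[
M_{2}=\max\left\{1,\frac{s(\theta,p)}{s_{0}},
\frac{L_{\theta}}{\sigma_{0}}\right\},\qquad
j^{*}=\max\{1,\lceil\log_{2}M_{2}\rceil\}.
\]
In this notation, the two remaining assumptions of \cite{GM} are as follows.
\begin{itemize}
\item[\textbf{A4}]
$j^{*}<\left\lceil\log_{2}\bigl(n/(bs_{0}\ln n)\bigr)\right\rceil-1$.
\item[\textbf{A5}] $Z^{(j^{*})}$ has the $4s_{j^{*}}$-RIP with a constant
smaller than $0.22665$.
\end{itemize}
Assumption A4 gives $bs_{j^{*}}\ln n<n/2$, and therefore
\begin{equation}\label{eq:A4}
m_{j^{*}}<n\qquad\text{and}\qquad4s_{j^{*}}<n.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that A1--A5 hold. Then
\begin{equation}\label{eq:main}
T(\epsilon)\leq4M_{2}\sigma_{0}\Delta\epsilon^{-2},\qquad
FE_{T(\epsilon)}\leq32\,bM_{2}^{2}s_{0}\ln(n)\,\sigma_{0}\Delta\epsilon^{-2}.
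\end{equation}
The same is true if the constant in A5 is only required to be at most $1/4$.
\end{theorem}

\begin{proof}
We have $M_{2}\leq2^{j^{*}}\leq2M_{2}$. The lower bound gives
$s_{j^{*}}\geq s(\theta,p)\geq\bar{s}$ and
$\sigma_{j^{*}}\geq L_{\theta}\geq L/(1-2\theta)$. By \eqref{eq:A4} and A5,
Lemma~\ref{lem:count}(b) applies with $j=j^{*}$. Inserting
$s_{j^{*}}\leq2M_{2}s_{0}$ and $\sigma_{j^{*}}\leq2M_{2}\sigma_{0}$ in its
conclusion gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:order}
The first bound in \eqref{eq:main} is \cite[Theorem~2]{GM}. The second implies
\cite[Corollary~3]{GM}, which has the factor $16(1+\max\{1,\log_{2}M_{2}\})$ in
place of $32$. Suppose, as in \cite{GM}, that $s_{0}$ is within a constant
factor of $s(\theta,p)$, and treat $b$, $L_{\theta}$, $\sigma_{0}$ and $\Delta$
as constants. Then \eqref{eq:main} reads
\[
FE_{T(\epsilon)}=\mathcal{O}\bigl(s(\theta,p)\ln(n)\epsilon^{-2}\bigr).
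\]
\end{remark}

Finally we remove A5. The probability in \cite{GM} is expressed through
\[
\gamma=\frac{\delta^{2}}{16}-\frac{\delta^{3}}{48}
-\frac{4}{b}\left(1+\frac{1+\ln(12/\delta)}{\ln(n/(4s_{j^{*}}))}\right),
\qquad\delta=0.22664 .
\]

\begin{corollary}\label{cor:prob}
Suppose that A1--A4 hold. Then \eqref{eq:main} holds with probability at least
$1-2e^{-\gamma m_{j^{*}}}$.
\end{corollary}

\begin{proof}
Write $s=s_{j^{*}}$ and $m=m_{j^{*}}$. By \eqref{eq:A4}, Lemma~\ref{lem:rip}
and Theorem~\ref{thm:main}, the probability that \eqref{eq:main} fails is at
most $2\exp(4s\ln(21n)-m/200)$. Since $\delta^{2}/16<1/200$, $m\geq bs\ln n$
and $0<\ln(n/(4s))<\ln n$, we have
\[
\gamma m\leq\frac{m}{200}-4s\bigl(\ln n+1+\ln(12/\delta)\bigr)
\leq\frac{m}{200}-4s\ln(21n).\qedhere
\]
\end{proof}

Together with Remark~\ref{rem:order}, this gives \cite[Corollary~4]{GM}. The
lower bound on $b$ assumed there is exactly the condition $\gamma\geq0$.

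\section{Conclusion}

We have proved the complexity bounds of {\tt ZORO-FA} from first principles,
with constants and a success probability no worse than those in \cite{GM}. The
simplification comes from the acceptance test, which is sensitive only to the
square of the gradient error, so that a rough analysis of CoSaMP is enough.
Lemma~\ref{lem:count} also shows that $s(\theta,p)$ may be replaced by
$\bar{s}$ in the definitions of $M_{2}$ and $j^{*}$. For fixed $p$, this lowers
the required sparsity from order $\theta^{-2p/(2-p)}$ to order
$\theta^{-p/(2-p)}$.

\end{document}
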